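# The Reach of a Coalition: How Many Winners Can a Few Voters Choose From?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under common voting rules, $B$ out of $n$ random voters can change the winner with probability of order $\delta=\min\{B/\sqrt n,1\}$. Stronger forms of influence are rarer. Xia (2022) showed that, under scoring rules other than veto, manipulation in favor of the loser has likelihood $\Theta(\delta^{m-1})$, where $m$ is the number of alternatives. We determine how rare strong influence can be made by the choice of the rule. Throughout, $m$ is fixed, $n$ and $B$ exceed suitable constants, and the coalition's incentives are ignored.

Over all neutral rules, anonymous or not, the least likelihood under Impartial Culture that some coalition can elect whichever alternative it likes is $\Theta(\delta^{m-1})$ if $m$ is a prime power, $\Theta(\delta^{2m-4})$ if $m$ is twice an odd prime power, and $O(\delta^d)$ for every $d$ otherwise. Plurality minimizes the order of the likelihood that a coalition can choose among $k$ winners if and only if $k$ is at most the largest prime power dividing $m$. Both results hold in every strictly positive semi-random model whose convex hull contains the uniform distribution. They follow from a general theorem that identifies the optimal exponent with a topological index.

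Without assuming any symmetry, we also prove a tight $\Omega(\delta^{k-1})$ bound for all rules that respect near-unanimous majorities, provided the semi-random model contains sufficiently concentrated distributions.

## 1 Introduction

In 1946, Penrose [16] observed that a voter in a two-candidate majority election with $n$ random votes is decisive with probability of order $1/\sqrt n$. The observation has proved robust. For a fixed number $m$ of alternatives and many common rules, Xia [21] showed that $B$ voters can change the winner with probability $\Theta(\delta)$, where
$$\delta=\min\{B/\sqrt n,\,1\}.$$
This holds for i.i.d. uniform votes, known as *Impartial Culture (IC)*, and in a much larger class of semi-random models.

Changing the winner is the weakest form of influence. A coalition that can tip a race between two front-runners is less dangerous than one that can install any alternative it likes, an ability known as *absolute power* [13]. Strong influence obeys a different law: under every integer positional scoring rule except veto, manipulation for the loser has likelihood $\Theta(\delta^{m-1})$ [21]. The same paper asks for rules with a lower likelihood of coalitional influence. For a mere change of the winner, isoperimetry leaves no room for improvement among neutral rules. For stronger influence, the question is:

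> **How unlikely can a voting rule make it that a few voters can choose among many winners?**

There are two obstacles. First, existing likelihood analyses describe a given rule by polyhedra in the space of histograms. An arbitrary rule has no such description, and a non-anonymous rule is not even a function of the histogram. Second, isoperimetric inequalities measure the boundary between two outcomes, whereas we must measure the region where $k$ outcomes meet.

### 1.1 Our Contributions

All results are for fixed $m\ge3$, for $n$ and $B$ above suitable constants, and for strictly positive vote distributions. Like the margin of victory, our notions of influence ignore incentives.

**Modeling contribution: menu problems.** The *menu* of a coalition is the set of outcomes it can bring about. A designer declares a family $Y$ of menus to be tolerable and wants other menus to be unlikely. We attach to $Y$ a topological index $\kappa(Y)\in\{1,2,\dots,\infty\}$.

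**Technical contribution: the optimal exponent (Theorems 1 and 2).** Under IC, and in every semi-random model whose convex hull contains the uniform distribution, the least likelihood of an intolerable menu over *all neutral rules* is
$$\Theta\big(\delta^{\kappa(Y)}\big).$$
If $\kappa(Y)=\infty$, it is $O(\delta^d)$ for every $d$. The lower bound rests on a rounding theorem for families of product distributions.

We give three applications.

- **First (Theorem 3, Corollary 1),** in the same models, plurality is asymptotically optimal among neutral rules against coalitions with $k$ options if and only if $k$ is at most the largest prime power dividing $m$.

- **Second (Corollary 2),** in the same models, we determine the optimal exponent over neutral rules for absolute power, and for turning the loser into the winner, for every $m$. The first values are:

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
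|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| exponent | 2 | 3 | 4 | **8** | 6 | 7 | 8 | **16** | 10 | **∞** | 12 | **24** | **∞** |

- **Third (Theorem 4),** we drop all symmetry. If the rule respects near-unanimous majorities and the adversary may use sufficiently concentrated distributions, then $k$ options arise with likelihood $\Omega(\delta^{k-1})$ for all $2\le k\le m$. Plurality attains this bound.

## 2 Preliminaries

Let $\mathcal A=[m]$ be the set of alternatives and $\Omega$ the set of rankings of $\mathcal A$. A *profile* is an element $P=(R_1,\dots,R_n)$ of $\Omega^n$. We write $\operatorname{dist}$ for Hamming distance, and $N_B(D)$ for the set of profiles within distance $B$ of a set $D$.

The group $G=S_m$ acts on $\Omega$, freely and transitively, by renaming alternatives. A *rule* is a map $r:\Omega^n\to O$, where $O$ is a finite set of outcomes on which $G$ acts. Usually $O=\mathcal A$, but outcomes may also be committees or rankings. The rule is *neutral* if $r(gP)=g\,r(P)$ for all $g\in G$. An example is plurality with ties broken by the first voter's ranking.

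**Semi-random likelihood.** As in [19, 21], let $\Pi$ be a set of distributions on $\Omega$. We always assume that $\Pi$ is *strictly positive*: all probabilities are at least some $\epsilon>0$. For a $\{0,1\}$-valued influence problem $X$, let
$$\widetilde X_\Pi(r,n,B)=\sup_{\vec\pi\in\Pi^n}\ \Pr_{P\sim\vec\pi}\big(X(r,P,B)=1\big),$$
where the votes are independent. IC is the case $\Pi=\{\pi_{\rm uni}\}$. If $\pi$ lies in the convex hull $\mathrm{CH}(\Pi)$, then $\pi^n$ is a mixture of members of $\Pi^n$. Hence
$$\widetilde X_\Pi(r,n,B)\ge\Pr_{P\sim\pi^n}\big(X(r,P,B)=1\big).\tag{1}$$
Constants in asymptotic notation never depend on $n$ or $B$.

**Lemma 1 (Anti-concentration).** *Let the values of $v:\Omega\to\mathbb Z^d$ affinely span $\mathbb R^d$, and fix $C>0$. For all $\vec\pi\in\Pi^n$ and $B\ge1$, we have $\Pr(\|\sum_i v(R_i)\|_\infty\le CB)=O(\delta^d)$.*

*Proof.* Choose $R^0,\dots,R^d$ with affinely independent values, and split the voters into $d$ nearly equal groups. Generate each vote in group $j$ so that, with probability $2\epsilon$, it is decided by a fair coin between $R^0$ and $R^j$. Except with probability $e^{-\Omega(n)}$, every group has $\Omega(n)$ coins. Given everything but the coin outcomes, the sum is an injective affine function of $d$ independent binomials. So each of the $O(B^d)$ relevant values has probability $O(n^{-d/2})$. ∎

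**Topology.** Simplicial complexes are finite and are identified with their geometric realizations. A $G$-complex is *free* if no $g\neq1$ maps a simplex to itself. A *$G$-map* is a continuous map commuting with $G$. Let $E_d$ be the join of $d+1$ copies of $\Omega$. A point of $E_d$ consists of nonnegative weights $t_0,\dots,t_d$ summing to $1$, together with a ranking for each positive weight. The complex $E_d$ is free, $d$-dimensional and $(d-1)$-connected.

## 3 Coalitional Influence Problems as Menu Problems

The *menu* of a coalition $C\subseteq[n]$ at $P$ is the set
$$\{r(P'):P'\text{ agrees with }P\text{ outside }C\}.$$
For $O=\mathcal A$, let $\mathrm{Opt}_k(r,P,B)=1$ if some coalition of at most $B$ voters has at least $k$ alternatives in its menu. Thus $\mathrm{Opt}_2$ is the margin of victory problem, and $\mathrm{Opt}_m$ is absolute power.

**Example 1 (Plurality).** Under any tie-breaking, an alternative in such a menu is within $2B$ of the top score. By Lemma 1, $\mathrm{Opt}_k$ has likelihood $O(\delta^{k-1})$ for every $\Pi$.

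This is tight under IC for large $n$ and $B\ge k$. We may assume $B\le\sqrt n$. Let $b=\lfloor B/k\rfloor$. If $k$ alternatives have the highest scores and these differ by at most $b$, then a coalition with $b$ supporters of each can elect any of them. There are $\Omega(b^{k-1}n^{(m-k)/2})$ such score vectors within $O(\sqrt n)$ of the mean. By Stirling's formula, each has probability $\Omega(n^{-(m-1)/2})$.

**Definition 1 (Menu problem).** Let $Y$ be a $G$-invariant simplicial complex with vertex set $O$, whose faces are the *tolerable* menus. Let $X_Y(r,P,B)=1$ if some coalition of at most $B$ voters has a menu that is not a face of $Y$.

For example, $\mathrm{Opt}_k=X_{Y_k}$, where $Y_k$ consists of the subsets of $\mathcal A$ with fewer than $k$ elements.

**Definition 2 (Index).** Let $\kappa(Y)$ be the least $d$ for which there is no $G$-map $E_d\to Y$, or $\infty$ if there is no such $d$. Write $\kappa(m,k)=\kappa(Y_k)$.

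Since $E_d\subset E_{d+1}$, a $G$-map $E_d\to Y$ exists exactly when $d<\kappa(Y)$. Always $\kappa(Y)\ge1$.

## 4 Solving the Menu Problem

### 4.1 Rounding Families of Distributions

Let $\mathcal P=\Delta(\Omega)^n$, where $\Delta(\Omega)$ is the simplex of distributions on $\Omega$. For $p=(p_1,\dots,p_n)\in\mathcal P$, let $\mu_p$ be the product distribution, and let
$$V(p)=\sum_{i=1}^n\big(1-\|p_i\|_2^2\big)\in[0,n]$$
be the expected distance between two independent samples from it.

**Intuitions.** Suppose a set $D$ of bad profiles is unlikely under every member of a $d$-parameter family of product distributions. We wish to deform the family continuously until its members are nearly deterministic, while still avoiding $D$.

The probability of an event is multilinear in $p$, so it is unchanged on average if all voters' distributions are perturbed independently. A $d$-parameter family can obstruct only $d$ directions of perturbation. As $V$ falls from $n$ to $B^2$, each obstructed direction costs a factor $\sqrt n/B$. From then on, distances fluctuate by only $O(\sqrt V)=O(B)$, so a buffer of width $B$ around $D$ suffices.

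**Theorem 1 (Rounding).** *Let $\Omega$ be any finite set with an action of a finite, possibly trivial, group $G$. Let $d\ge1$, $B\ge24d$, and*
$$\theta_d(n,B)=\frac13\min\Big\{1,\frac{B}{8\sqrt{dn}}\Big\}^d.$$
*Let $K$ be a free $G$-complex of dimension at most $d$. For each simplex $\sigma$, let $D_\sigma\subseteq\Omega^n$, with $D_{g\sigma}=gD_\sigma$ and with $D_\sigma\supseteq D_\tau$ whenever $\sigma\subseteq\tau$. Suppose a $G$-map $\phi:K\to\mathcal P$ satisfies*
$$\mu_{\phi(t)}\big(N_B(D_\sigma)\big)<\theta_d(n,B)\qquad\text{for all }\sigma\text{ and all }t\in\sigma .$$
*Then there are an iterated barycentric subdivision of $K$ and an equivariant assignment of profiles $P_v$ to its vertices such that:*

1. *$P_v\notin D_\sigma$ whenever $v\in\sigma$;*
2. *$\operatorname{dist}(P_v,P_{v'})\le8d$ whenever $v$ and $v'$ are adjacent.*

**Uses and limitations.** Theorem 1 turns a topological impossibility, such as Sperner's lemma, into a lower bound on a probability. It needs no information about the shape of $D_\sigma$. It says nothing about budgets below $24d$.

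**Proof sketch.** We bound the Morse index of $\mu_p(N_B(D_\sigma))-\beta(V(p))$, where $\beta(v)\approx(B^2/dv)^{d/2}$. Every relevant critical point has more than $d$ descending directions, so a $d$-dimensional family can be pushed past it. A second deformation, driven by the expected distance to $D_\sigma$, reaches $V<4d$. There we replace each distribution by its mode. The full proof is in Appendix A.

### 4.2 The Optimal Exponent

**Theorem 2 (Optimal Exponent).** *Fix a menu problem $Y$, and let $\kappa=\kappa(Y)$.*

*(a) Suppose $\kappa<\infty$ and $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$. For every $n$, every neutral rule $r$, and every $B\ge48\kappa^2$,*
$$\widetilde{(X_Y)}_\Pi(r,n,B)\ \ge\ \frac13\min\Big\{1,\frac{B}{16\sqrt{\kappa n}}\Big\}^{\kappa}.$$

*(b) Fix an integer $1\le d\le\kappa$. There are neutral rules $r_n$, one for each $n$, such that for every $\Pi$ and every $B\ge1$,*
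$$\widetilde{(X_Y)}_\Pi(r_n,n,B)=O(\delta^d).$$
*If $d\le m!/2$, then $r_n$ can be chosen to depend only on the histogram, outside a set of histograms of likelihood $O(n^{-d/2})$.*

*Proof of (a).* By (1), it suffices to consider IC. Let $d=\kappa$ and
$$D=\{P:X_Y(r,P,8d^2)=1\}.$$
This set is $G$-invariant by neutrality. At any profile in $N_{B/2}(D)$, some coalition of at most $B/2+8d^2\le B$ voters has an intolerable menu. So it suffices to show that $N_{B/2}(D)$ has probability at least $\theta_d(n,B/2)$.

Suppose not. Apply Theorem 1 with budget $B/2$, with $K=E_d$ and $D_\sigma=D$, and with $\phi$ constantly equal to the uniform distribution. Consider a simplex of the resulting subdivision and one of its vertices $v$. The profiles at its vertices all agree with $P_v$ outside a set of at most $8d^2$ voters. Since $P_v\notin D$, their outcomes form a face of $Y$. Hence $v\mapsto r(P_v)$ extends to a simplicial $G$-map $E_d\to Y$, contradicting the definition of $\kappa$. ∎

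**Proof sketch of (b).** Split the voters into $d$ districts. Each district reports its most frequent ranking, weighted by its margin. This gives a point of $E_{d-1}$, which a $G$-map sends to a tolerable menu. A coalition can escape that menu only if all $d$ margins are $O(B)$. The full proof is in Appendix B.

## 5 Applications: Semi-Random Coalitional Influence

**The first application** concerns coalitions with $k$ options. By Theorem 2, it remains to compute the index.

**Theorem 3 (Values of the Index).** *Let $q$ be the largest prime power dividing $m$, and let $2\le k\le m$.*

*(a) If $k\le q$, then $\kappa(m,k)=k-1$.*

*(b) If $k>q$, then $\kappa(m,k)\ge k$.*

*(c) If $q<k\le2q$, then $\kappa(m,k)\le2(m-m/q)$.*

*(d) $\kappa(m,m)$ equals $m-1$ if $m$ is a prime power, $2m-4$ if $m$ is twice an odd prime power, and $\infty$ otherwise.*

The proof is in Appendix C. Theorems 2 and 3, together with Example 1, give the following.

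**Corollary 1 (When Plurality Is Optimal).** *Suppose $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$ and $n,B$ are sufficiently large. Under plurality, $\mathrm{Opt}_k$ has likelihood $\Theta(\delta^{k-1})$. If $k\le q$, every neutral rule has likelihood $\Omega(\delta^{k-1})$. If $k>q$, some neutral rule has likelihood $O(\delta^k)$.*

For instance, with $30$ alternatives, plurality is optimal against five options but not against six.

**The second application** concerns the strongest forms of influence. For a rule whose outcomes are rankings, let $\mathrm{Loser}(r,P,B)=1$ if at most $B$ voters can change their votes so that the last alternative of $r(P)$ becomes first. This is the manipulation for the loser of [21] without the incentive constraint.

**Corollary 2 (Absolute Power).** *Suppose $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$ and $n,B$ are sufficiently large. For $X\in\{\mathrm{Opt}_m,\mathrm{Loser}\}$,*
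$$\min_{r\text{ neutral}}\widetilde X_\Pi(r,n,B)=\begin{cases}\Theta(\delta^{m-1})&\text{if $m$ is a prime power,}\\ \Theta(\delta^{2m-4})&\text{if $m$ is twice an odd prime power,}\\ O(\delta^d)\text{ for every fixed }d&\text{otherwise.}\end{cases}$$

*Proof.* For $\mathrm{Opt}_m$, combine Theorems 2 and 3(d). A coalition with absolute power over the top of the output ranking can in particular elect the loser, which gives the lower bounds for $\mathrm{Loser}$. The upper bounds are shown at the end of Appendix B. ∎

The upper bounds remain valid when incentives are required. The lower bounds do not apply to that setting, since veto resists manipulation for the loser [21].

**The third application** assumes neither neutrality nor anonymity. Fix $\gamma\in(0,1)$.

- A rule with $O=\mathcal A$ is *$\gamma$-efficient* if it never elects $b$ when some $a$ is preferred to $b$ by at least $(1-\gamma)n$ voters. Plurality is $\gamma$-efficient for $\gamma<1/m$.
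- $\Pi$ is *$\gamma$-rich* if for each ranking $R$ some $\pi_R\in\mathrm{CH}(\Pi)$ has $\pi_R(R)\ge1-\gamma/2$. Mallows models with all central rankings and small dispersion are examples.

**Theorem 4 (Rules without Symmetry).** *Let $\Pi$ be $\gamma$-rich and $2\le k\le m$. There is $N=N(m,\gamma)$ such that for all $n\ge N$, all $B\ge48k^2$, and every $\gamma$-efficient rule $r$,*
$$\widetilde{(\mathrm{Opt}_k)}_\Pi(r,n,B)\ \ge\ \frac16\min\Big\{1,\frac{B}{16\sqrt{kn}}\Big\}^{k-1}.$$

The proof, in Appendix D, combines Theorem 1 with Sperner's lemma. By Example 1, the order is tight for $\gamma<1/m$. Consequently, a rule that improves on the exponent of plurality under every $\Pi$ must sometimes overrule near-unanimous majorities.

## 6 Related Work and Discussions

| Rules | Influence | Budget | Likelihood |
|---|---|---|---|
| Generalized scoring rules [13, 22] | manipulation, absolute power | around $\sqrt n$ | phase transition |
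| Scoring rules [20] | $k$-way tie | none | $\Theta(n^{-(k-1)/2})$ when feasible |
| Many common rules [21] | manipulation, margin of victory | any $B\ge1$ | $\Theta(\delta)$ |
| Scoring rules except veto [21] | manipulation for the loser | above a constant | $\Theta(\delta^{m-1})$ |
| Far from nonmanipulable rules [14] | manipulation | $1$ | $\Omega(n^{-67})$ |
| Best neutral rule (this paper) | any menu problem of finite index | above a constant | $\Theta(\delta^{\kappa})$ |

**Likelihood of coalitional influence.** The closest work is [21], from which we take the model and the question. Its bounds concern rules described by polyhedra. For $k=2$, universal bounds of order $\delta$ follow from classical isoperimetry [9, 17]. For $k\ge3$ and $B=o(\sqrt n)$, we know of no earlier bound of the optimal order that holds for all neutral rules. As in [21], the coalition is chosen after the votes are seen. Coalitions fixed in advance behave differently [10].

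**Topology in social choice.** Topological proofs of impossibility go back to Chichilnisky [7] and Baryshnikov [4]. Berker et al. [5] apply Sperner's lemma to cyclic profiles to find points at which all winners meet. Theorem 4 uses the same profiles, and bounds the likelihood of such meetings.

**Technical origins.** Theorem 1 is in the spirit of Gromov's waist inequality [8]. The intuition of obstructed directions comes from Klartag's use of Eldan's stochastic localization [11]. Deducing connectivity from a bound on Morse indices follows Andreotti and Frankel [1].

Parts (a) and (b) of Theorem 3 adapt arguments of Özaydin [15] and Volovikov [18], with a padding step related to the constraint method [6]. The infinite case of part (d) is a theorem of Avvakumov and Kudrya [3]. Their paper does not settle the case of twice a prime power, so we include a proof. Its lower bound uses the degree-zero self-map technique of [2, 3].

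## 7 Summary and Future Work

Among neutral rules, the optimal likelihood of every menu problem is governed by a topological index. For absolute power, this index is determined by the prime factorization of $m$.

We see three directions for future work. **Remaining exponents:** we have only bounds on $\kappa(m,k)$ for $q<k<m$. **Smaller coalitions:** Theorem 2(a) needs $B\ge48\kappa^2$, and it is natural to ask whether $B\ge\kappa$ suffices. **Natural rules:** the rules that beat plurality come from existence proofs in topology, and a simple one for $m=6$ would be valuable.

## References

[1] A. Andreotti and T. Frankel. The Lefschetz theorem on hyperplane sections. *Ann. of Math.*, 1959.

[2] S. Avvakumov, R. Karasev, and A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. *Combinatorica*, 2023.

[3] S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. *Discrete Comput. Geom.*, 2021. arXiv:1910.12628.

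[4] Y. Baryshnikov. Unifying impossibility theorems: a topological approach. *Adv. Appl. Math.*, 1993.

[5] R. E. Berker, V. Conitzer, E. Hartman, J. Liu, and C. Oesterheld. How many votes is a lie worth? Measuring strategyproofness through resource augmentation. arXiv:2602.22838, 2026.

[6] P. Blagojević, F. Frick, and G. Ziegler. Tverberg plus constraints. *Bull. London Math. Soc.*, 2014.

[7] G. Chichilnisky. Social choice and the topology of spaces of preferences. *Adv. Math.*, 1980.

[8] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.

[9] L. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, 1966.

[10] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[11] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.

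[12] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[13] E. Mossel, A. Procaccia, and M. Rácz. A smooth transition from powerlessness to absolute power. *J. Artif. Intell. Res.*, 2013.

[14] E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 2015.

[15] M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.

[16] L. Penrose. The elementary statistics of majority voting. *J. Roy. Statist. Soc.*, 1946.

[17] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 1993.

[18] A. Volovikov. On a topological generalization of the Tverberg theorem. *Math. Notes*, 1996.

[19] L. Xia. The smoothed possibility of social choice. *NeurIPS*, 2020.

[20] L. Xia. How likely are large elections tied? *EC*, 2021.

[21] L. Xia. The impact of a coalition: assessing the likelihood of voter influence in large elections. arXiv:2202.06411, 2022.

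[22] L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. *EC*, 2008.

## Appendix A. Proof of Theorem 1

A pair $(S,T)$ is *$d$-connected* if every map of a disc of dimension at most $d$ into $S$ that sends the boundary into $T$ can be homotoped within $S$ to a map into $T$, keeping the boundary fixed.

### A.1 Two Topological Lemmas

**Lemma 2 (Compression).** *Let $K$ be a free $G$-complex of dimension at most $d$. For each simplex $\sigma$, let $(S_\sigma,T_\sigma)$ be a $d$-connected pair of subsets of a $G$-space. Suppose both sets increase with $\sigma$, and $S_{g\sigma}=gS_\sigma$, $T_{g\sigma}=gT_\sigma$. If some $G$-map sends every $\sigma$ into $S_\sigma$, then some $G$-map sends every $\sigma$ into $T_\sigma$.*

*Proof.* By induction on skeleta, we build an equivariant homotopy that starts at the given map and sends $\sigma\times[0,1]$ into $S_\sigma$ and $\sigma\times\{1\}$ into $T_\sigma$. When $\sigma$ is reached, the homotopy is already defined on the disc $\sigma\times\{0\}\cup\partial\sigma\times[0,1]$, whose boundary is sent into $T_\sigma$. Connectivity gives the required extension. We do this for one simplex in each orbit and translate, which freeness permits. ∎

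**Lemma 3 (Morse Lemma with a Stopping Region).** *Let $u,V$ be smooth functions on a closed manifold, and let $V_0<V_1$. Suppose that for every $s\ge0$, at every critical point of $u+sV$ with $u<0$ and $V>V_0$, the Hessian of $u+sV$ has at least $d+1$ negative eigenvalues. Then the pair*
$$S=\{u<0\},\qquad T=S\cap\{V<V_1\}$$
*is $d$-connected.*

*Proof.* Take a map of a disc as in the definition. By compactness and Sard's theorem, choose $c<0$ and $w\in(V_0,V_1)$ such that:

- $u<c$ on the image of the disc, and $V<w$ on the image of its boundary;
- $c$ is a regular value of $u$, and $(c,w)$ is a regular value of $(u,V)$.

Fix $s_1>(c-\min u)/(V_1-w)$. For small $\eta>0$, let $h:\mathbb R\to(0,\infty)$ be smooth, with $h(v)=\eta$ for $v\le w$, with $h(v)=v-w$ for $v\ge w+2\eta$, and with $h\le2\eta$ in between. Put
$$\Phi=\frac{u-c}{h(V)}.$$
For small $\eta$, we have $\{\Phi\le0\}\subseteq S$ and $\{\Phi\le-s_1\}\subseteq T$. Also $\Phi<0$ on the disc and $\Phi<-s_1-2$ on its boundary.

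Consider a critical point of $\Phi$ with value $-s\in[-s_1-2,0]$. We have the identity
$$u-c+sh(V)=h(V)(\Phi+s).$$
So the point is critical for $u+sh(V)$, it satisfies $u=c-sh(V)$, and the Hessians of $\Phi$ and $u+sh(V)$ there agree up to a positive factor.

If $V\le w$ at this point, then $u$ has a critical value within $O(\eta)$ of $c$. If $w\le V\le w+2\eta$, then $(u,V)$ has a critical value within $O(\eta)$ of $(c,w)$. Both are impossible for small $\eta$, because sets of critical values are closed. Hence $V>w+2\eta$, where $h(V)=V-w$. By hypothesis, the Hessian has at least $d+1$ negative eigenvalues.

This property persists under $C^2$-small perturbations. So choose a Morse function $\Phi'$ close to $\Phi$, with regular values $a$ near $-s_1-1$ and $b$ slightly below $0$, such that:

- all critical points of $\Phi'$ with values in $[a,b]$ have index at least $d+1$;
- the pair $(\{\Phi'\le b\},\{\Phi'\le a\})$ is contained in $(S,T)$ and contains the disc and its boundary, respectively.

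Up to homotopy, the larger sublevel set arises from the smaller by attaching cells of dimension at least $d+1$ [12, §3]. Thus this pair is $d$-connected, which gives the required homotopy. ∎

### A.2 The Index Bound

For $f:\Omega^n\to\mathbb R$, write $\bar f(p)=\mathbb E_{x\sim\mu_p}f(x)$.

**Lemma 4.** *Let $u=\bar f-\beta(V)$ on $\mathcal P$, where $\beta$ is smooth and one of the following holds.*

*(I) $f\ge0$, and $\beta(v)=c\,(v-2d)^{-d/2}$ for $v\ge V_0$, where $c>0$ and $V_0>2d$.*

*(II) $f$ is $1$-Lipschitz for Hamming distance, $\beta(v)=-2\sqrt{d(v+d)}-2d$, and $V_0=3d$.*

*Then for every $V_1>V_0$, the pair $(\{u<0\},\{u<0,\ V<V_1\})$ is $d$-connected.*

*Proof.* **Step 1: Removing the boundary.** Squaring all coordinates maps the closed manifold $(S^{|\Omega|-1})^n$ onto $\mathcal P$, and $p\mapsto\sqrt p$ is a continuous section. So it suffices to verify the hypothesis of Lemma 3 for the pullbacks of $u$ and $V$.

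Let $z$ be a critical point of the pullback of $u+sV$, with $u<0$ and $V>V_0$, and let $p=z^2$. Near $z$, the points with the same support as $z$ form a submanifold. It maps diffeomorphically onto a neighborhood of $p$ in the open face of $\mathcal P$ containing $p$. Hence $p$ is critical for $u+sV$ on that face, and it suffices to find $d+1$ negative directions within the face.

**Step 2: The Hessian.** Let $H_i$ be the space of mean-zero functions in $L^2(p_i)$, and let $H=\bigoplus_iH_i$. A vector $h\in H$ gives the direction $p_i(R)(1+th_i(R))$ in the face. Below, $x\sim\mu_p$ and $h_i$ stands for $h_i(x_i)$. At $t=0$,
$$\bar f'=\mathbb E\Big[f\sum_ih_i\Big],\qquad \bar f''=Q(h):=\mathbb E\Big[f\sum_{i\ne j}h_ih_j\Big],$$
$$V'=-2\sum_i\mathbb E[p_i(x_i)h_i],\qquad V''=-2A(h),\qquad A(h):=\sum_i\mathbb E[p_i(x_i)h_i^2].$$

The form $Q$ vanishes on each $H_i$, so $\operatorname{tr}Q=0$. Also $0\le A(h)\le\|h\|^2$. Multiplication by $p_i(\cdot)$ has trace $1$ on $L^2(p_i)$, and the constant function contributes $\|p_i\|_2^2$ to this trace. Therefore $\operatorname{tr}A=V$.

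Put $\lambda=2(s-\beta'(V))>0$. Since $\beta''(V)\ge0$, the Hessian of $u+sV$ satisfies
$$Q-\lambda A-\beta''(V)\,(V')^2\ \le\ M:=Q-\lambda A.$$
Suppose $M$ has at most $d$ negative eigenvalues, and let $L$ be the span of their eigenvectors. Then
$$-\lambda V=\operatorname{tr}M\ge\operatorname{tr}(M|_L)\ge\operatorname{tr}(Q|_L)-\lambda d,$$
that is,
$$\lambda(V-d)\le-\operatorname{tr}(Q|_L).\tag{2}$$
We contradict (2) in each case.

**Step 3: Case (I).** Let $f_i(R)=\mathbb E[f\mid x_i=R]$. Criticality says that $f_i-\lambda p_i$ is orthogonal to $H_i$, and hence is constant on the support of $p_i$. Its mean is $\bar f-\lambda\|p_i\|_2^2$, so $f_i\le\bar f+\lambda$. Since $f\ge0$,
$$Q(h)=\mathbb E\Big[f\Big(\sum_ih_i\Big)^2\Big]-\sum_i\mathbb E[f_i(x_i)h_i^2]\ \ge\ -(\bar f+\lambda)\|h\|^2 .$$
Thus (2) and $u<0$ give $\lambda(V-2d)\le d\bar f<d\beta(V)$. But
$$\lambda\ge-2\beta'(V)=\frac{d\,\beta(V)}{V-2d},$$
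a contradiction.

**Step 4: Case (II).** Choose orthonormal bases $(e_{i\alpha})_\alpha$ of the spaces $H_i$. The products $e_{i\alpha}e_{j\alpha'}$ with $i<j$ are orthonormal and have mean zero. By the Bessel and Efron–Stein inequalities,
$$\|Q\|_{\rm HS}^2=2\sum_{i<j}\sum_{\alpha,\alpha'}\mathbb E[fe_{i\alpha}e_{j\alpha'}]^2\le2\operatorname{Var}f\le V.$$
Hence $-\operatorname{tr}(Q|_L)\le\sqrt{dV}$. Since $\lambda\ge2\sqrt{d/(V+d)}$, inequality (2) gives
$$2(V-d)\le\sqrt{V(V+d)}\le V+d.$$
This contradicts $V>3d$. ∎

### A.3 Completing the Proof

**First deformation.** Let $w=B^2/(64d)$. Choose a smooth nonincreasing function $\beta\le1/2$ with
$$\beta(v)=\frac13\Big(\frac{w}{v-2d}\Big)^{d/2}\qquad\text{for }v\ge w+2d .$$
Then $\beta(v)\ge\theta_d(n,B)$ for all $v\in[0,n]$. Define
$$S_\sigma=\{p:\mu_p(N_B(D_\sigma))<\beta(V(p))\},\qquad T_\sigma=S_\sigma\cap\{V<w+3d\}.$$
By hypothesis, $\phi(\sigma)\subseteq S_\sigma$. Lemma 4(I) and Lemma 2 give a $G$-map that sends each $\sigma$ into $T_\sigma$.

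**Second deformation.** Let $f_\sigma(x)=\min\{\operatorname{dist}(x,D_\sigma),B\}$, and define
$$S'_\sigma=\big\{p:\bar f_\sigma(p)>2\sqrt{d(V(p)+d)}+2d\big\},\qquad T'_\sigma=S'_\sigma\cap\{V<4d\}.$$
On $T_\sigma$ we have $\bar f_\sigma>B/2$, because $\beta\le1/2$. On $T_\sigma$ we also have
$$2\sqrt{d(V+d)}+2d\le2\sqrt{dw}+6d=B/4+6d\le B/2 .$$
So $T_\sigma\subseteq S'_\sigma$. Lemma 4(II), applied to $-f_\sigma$, and Lemma 2 give a $G$-map $\phi'$ that sends each $\sigma$ into $T'_\sigma$.

**Rounding.** The metric $\rho(p,p')=\frac12\sum_i\|p_i-p_i'\|_1$ extends Hamming distance from profiles to $\mathcal P$. Subdivide $K$ until adjacent vertices have images under $\phi'$ at distance at most $1$.

For one vertex $v$ in each orbit, let $P_v$ be a most likely profile under $p=\phi'(v)$, and extend equivariantly. Then
$$\mathbb E_{x\sim\mu_p}\operatorname{dist}(P_v,x)=\rho(P_v,p)=\sum_i\big(1-\max_Rp_i(R)\big)\le V(p)<4d .$$
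If $v\in\sigma$, then $\bar f_\sigma(p)>4d$, so $P_v\notin D_\sigma$. For adjacent vertices, the triangle inequality gives $\operatorname{dist}(P_v,P_{v'})<8d+1$. ∎

## Appendix B. Proof of Theorem 2(b)

Since $d\le\kappa$, there is a $G$-map $\xi:E_{d-1}\to Y$. We view points of $Y$ as probability vectors on $O$.

**The rule.** Split the voters into $d$ nearly equal districts. Let $s_j(R)$ be the number of votes equal to $R$ in district $j$, and put
$$y_{j,R}=\max\Big\{0,\ s_j(R)-\max_{R'\ne R}s_j(R')\Big\},\qquad t=\|y\|_1 .$$
For each $j$, at most one $y_{j,R}$ is positive. So $y/t\in E_{d-1}$ when $t>0$. The rule outputs an outcome with the largest coordinate in $\xi(y/t)$. When $t=0$, all outcomes are tied.

To break ties, let $R^*$ be the ranking with $y_{j,R^*}>0$ for the least possible $j$, or the first voter's vote if $t=0$. Fix once and for all a ranking $R^\circ$ and an order on $O$. Write $R^*=gR^\circ$, and use the $g$-translate of that order. The resulting rule is neutral.

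**Large margins force tolerable menus.** Changing $B$ votes moves $y$ to some $y'$ with $\|y-y'\|_1=O(B)$. Let $t'=\|y'\|_1$. If $t>CB$ for a large constant $C$, then $t'>0$ and
$$\|y/t-y'/t'\|_1\le2\|y-y'\|_1/t=O(1/C).$$
By uniform continuity, we may choose $C$ so that $\xi(y/t)$ and $\xi(y'/t')$ differ by less than $1/|O|$ in every coordinate. The new outcome has coordinate at least $1/|O|$ in $\xi(y'/t')$. It therefore lies in the support of $\xi(y/t)$, which is a face of $Y$.

**The likelihood.** An intolerable menu thus requires $t\le CB$. In that case, for every $j$ there are distinct rankings $R^j,\hat R^j$ with
$$|s_j(R^j)-s_j(\hat R^j)|\le CB.\tag{3}$$
For each of the finitely many choices of these pairs, the $d$ events in (3) are independent. Each has probability $O(\delta)$ by Lemma 1. This proves the $O(\delta^d)$ bound.

**Dependence on the histogram only.** Suppose $d\le m!/2$. Identify $\Omega$ with $G$, and use instead the scores
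$$s_j(R)=\sum_{i=1}^n\alpha_j(R^{-1}R_i),\qquad\alpha_j:G\to\mathbb Z .$$
For $R\ne\hat R$, consider the linear map $\alpha\mapsto\alpha(R^{-1}\,\cdot)-\alpha(\hat R^{-1}\,\cdot)$. Its kernel consists of the functions invariant under a nontrivial left translation, so its rank is at least $m!/2\ge d$.

Hence, for each choice of pairs, the $\alpha_j$ can be chosen successively to make the $d$ difference functions linearly independent. This is a nonempty Zariski-open condition, so one integer choice works for all choices of pairs. Each difference function sums to zero over $G$. The values of the resulting map $G\to\mathbb Z^d$ therefore affinely span $\mathbb R^d$, and Lemma 1 bounds the probability of (3) by $O(\delta^d)$.

The rule depends only on the histogram unless $t=0$, an event of likelihood $O(n^{-d/2})$. ∎

**The loser problem.** Take $Y=Y_m$, and rank the alternatives by their coordinates in $\xi(y/t)$, breaking ties by $R^*$. The last alternative has coordinate zero. So when $t>CB$, no $B$ voters can make it first. This proves the upper bounds for $\mathrm{Loser}$ in Corollary 2.

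## Appendix C. Proof of Theorem 3

Here $p$ denotes a prime. Write $q=p^a$ and $m=\ell q$. Let $A=(\mathbb Z/p)^a$, and identify $\mathcal A$ with $A\times[\ell]$, so that $A\times S_\ell\le G$. Let $U$ be the representation of $A$ on the sum-zero vectors in $\mathbb R^A$. We use two standard facts, with cohomology taken over $\mathbb F_p$.

- **(F1)** The Euler class $e\in H^{q-1}(BA)$ of $U$ is a product of nonzero linear forms in a polynomial subalgebra. In particular, it is not nilpotent.
- **(F2)** If $Z$ is a free $(d-1)$-connected $A$-complex, then $H^i(BA)\to H^i(Z/A)$ is bijective for $i<d$ and injective for $i=d$.

The complex $Y_k$ is the $(k-2)$-skeleton of a simplex, so it is $(k-3)$-connected. A $G$-map $E_{k-2}\to Y_k$ can thus be built orbit by orbit. Hence $\kappa(m,k)\ge k-1$ always.

**Proof of (a).** Suppose there is a $G$-map $E_{k-1}\to Y_k$. Projecting $\mathcal A\to A$ gives an $A$-map to probability vectors on $A$ with support of size at most $k-1$.

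Let $Z$ be the join of $E_{k-1}$ with $q-k$ copies of $A$. Extend the map linearly to $Z$, sending the new vertices to the corresponding point masses. All supports now have size at most $q-1$. Subtracting the uniform vector gives a nowhere-zero $A$-map $Z\to U$, so $e$ vanishes in $H^{q-1}(Z/A)$. Since $Z$ is free and $(q-2)$-connected, this contradicts (F1) and (F2).

**Proof of (b).** Since $k>q\ge3$, the complex $Y_k$ is simply connected. The only obstruction to a $G$-map $E_{k-1}\to Y_k$ is the primary class in $H_G^{k-1}(E_{k-1};\pi_{k-2}Y_k)$.

Every Sylow subgroup of $G$, for any prime, has an orbit on $\mathcal A$ of size at most $q$. Otherwise all its orbit sizes, and hence $m$, would be divisible by a prime power larger than $q$. The barycenter of that orbit is a fixed point in $Y_k$. So the obstruction restricts to zero on every Sylow subgroup. By transfer, it is annihilated by the index of every Sylow subgroup. These indices have greatest common divisor $1$, so the obstruction vanishes.

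**Proof of (c).** Here $\ell\ge2$. Let $d=2\ell(q-1)=2(m-m/q)$, and suppose $\xi:E_d\to Y_k$ is a $G$-map.

Let $s:\mathbb R^{\mathcal A}\to U^\ell$ subtract from each block $A\times\{i\}$ its mean. Faces of $Y_k$ have fewer than $2q$ vertices. So on $Y_k$, the map $s$ vanishes only at the barycenters $b_1,\dots,b_\ell$ of the blocks.

Now $s\circ\xi$ is a section of the vector bundle with fiber $U^\ell$ over $X=E_d/A$. Its zero set is the disjoint union of the closed sets $Z_i=\xi^{-1}(b_i)/A$. The Thom class pulls back to
$$H^{d/2}\Big(X,X\setminus\bigcup_iZ_i\Big)=\bigoplus_iH^{d/2}(X,X\setminus Z_i).$$
This writes $e^\ell=e_1+\dots+e_\ell$ in $H^{d/2}(X)$, where $e_i$ comes from the $i$th summand. Since $Z_1\cap Z_2=\emptyset$, we have $e_1e_2=0$.

The group $S_\ell$ acts on the bundle and preserves the section. It also preserves the $\mathbb F_p$-orientation, because $\dim U$ is even when $p$ is odd. Hence it permutes the $e_i$ transitively. On the other hand, it commutes with $A$, so it fixes every class pulled back from $BA$. By (F2), these classes make up all of $H^{d/2}(X)$.

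Thus all $e_i$ are equal, and $e^{2\ell}=\ell^2e_1e_2=0$ in $H^d(X)$. This contradicts (F1) and (F2).

**Proof of (d).** The prime power case is part (a).

Suppose $m$ is neither a prime power nor twice one. Then [3, Theorem 1.1] states that every compact Hausdorff space with a free $S_m$-action admits an equivariant map to $\mathbb R^m$ that avoids the diagonal. Subtracting the minimum coordinate and normalizing gives a $G$-map to $Y_m$. So $\kappa(m,m)=\infty$.

Finally, let $m=2q$ with $q$ odd. Part (c) gives $\kappa(m,m)\le2m-4$. It remains to construct a $G$-map $E_{2m-5}\to Y_m$. Let $\Sigma$ be the unit sphere of $\mathbb R^m$, with the two $G$-fixed poles $\pm\mathbf 1/\sqrt m$. Its equator is equivariantly homeomorphic to $Y_m$.

*Step 1: There is a $G$-map $F:\Sigma\to\Sigma$ of degree zero that fixes the poles.* For $0<j<m$, the group $H=S_j\times S_{m-j}$ fixes a great circle through the poles. Take a non-polar point $w$ on this circle, and a small cap around $w$ whose $\binom mj$ translates are disjoint and miss the poles.

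Modify the identity map on this cap as follows. Stretch an outer annulus radially onto the whole cap. Wrap the remaining inner cap radially once around $\Sigma$, sending its boundary to $w$. This modification is $H$-equivariant and changes the degree by $1$ or $-1$. We obtain the opposite sign by first reflecting the inner cap in the direction of the fixed circle, and this reflection commutes with $H$.

Repeating the modification equivariantly on all translates changes the degree by $\pm\binom mj$, with either sign available. We may do this any finite number of times, using disjoint caps. Since $m$ is not a prime power, the numbers $\binom mj$ have greatest common divisor $1$. So we can reach degree zero, and then $F$ is null-homotopic.

*Step 2: The constant maps from $E=E_{2m-5}$ to the two poles are $G$-homotopic.* Suppose the homotopy has been built over some skeleton of $E$, and compose it with $F$. Its two ends are unchanged. For each simplex $\sigma$ of the next dimension, its restriction to $\partial(\sigma\times[0,1])$ now factors through $F$, and so is null-homotopic. Hence it extends over the next skeleton, one orbit at a time.

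*Step 3: Passing to the equator.* Step 2 gives a $G$-map from $E$ to the space $\Lambda$ of paths between the poles. The meridians form a copy of the equator $S^{m-2}$ in $\Lambda$. By the Freudenthal suspension theorem, the pair $(\Lambda,S^{m-2})$ is $(2m-5)$-connected [12, §22]. Lemma 2 now gives a $G$-map $E\to S^{m-2}\cong Y_m$. ∎

## Appendix D. Proof of Theorem 4

By monotonicity in $B$, we may assume $B\le16\sqrt{kn}$. Let $d=k-1$ and $\theta=\theta_d(n,B/2)$. For $n\ge N(m,\gamma)$, we have
$$B/2\le\gamma n/4\qquad\text{and}\qquad m\,e^{-\gamma^2n/8}<\theta/2.$$
The bound claimed in the theorem is at most $\theta/2$. Suppose, for a contradiction, that the likelihood is less than $\theta/2$.

For $j\in[k]$, let $R^j$ be the ranking
$$j\succ\dots\succ k\succ1\succ\dots\succ j-1\succ k+1\succ\dots\succ m .$$
Let $K$ be the simplex with vertex set $[k]$, with the trivial group acting. For $t\in K$, let $\phi(t)$ give every voter the distribution $\sum_jt_j\pi_{R^j}\in\mathrm{CH}(\Pi)$. For a face $\sigma\subseteq[k]$, put
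$$D=\{P:\mathrm{Opt}_k(r,P,8d^2)=1\},\qquad D_\sigma=D\cup\{P:r(P)\notin\sigma\}.$$
Every profile in $N_{B/2}(D)$ satisfies $\mathrm{Opt}_k(r,P,B)=1$. By (1), it follows that $\mu_{\phi(t)}(N_{B/2}(D))<\theta/2$ for every $t$.

Fix a face $\sigma$, a point $t\in\sigma$, and an alternative $b\notin\sigma$. Some alternative $a$ is above $b$ in every $R^j$ with $j\in\sigma$: take the cyclic predecessor of $b$ if $b\le k$, and take $a=1$ otherwise. So under $\phi(t)$, each voter prefers $a$ to $b$ with probability at least $1-\gamma/2$.

By $\gamma$-efficiency, a profile within distance $B/2$ of one that elects $b$ has fewer than $(1-3\gamma/4)n$ such voters. By Hoeffding's inequality, this has probability at most $e^{-\gamma^2n/8}$. Summing over $b$ gives
$$\mu_{\phi(t)}(N_{B/2}(D_\sigma))<\theta .$$

Theorem 1 now provides profiles $P_v\notin D$ on a subdivision of $K$, with $r(P_v)\in\sigma$ whenever $v\in\sigma$. By Sperner's lemma, the vertices of some simplex receive all $k$ winners. Their profiles agree with one of them, $P_v$, outside a set of at most $8d^2$ voters. Hence $P_v\in D$, a contradiction. ∎
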